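# How Much Separation Does a Planted Partition Need? A Low-Degree Lower Bound and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a planted partition of $n$ nodes into $k$ parts of size at least $s$, with edge probabilities at most $p\le 1/2$. McSherry showed that it can be recovered when the expected adjacency columns of different parts have squared distance of order $kp(n/s+\log n)$. We ask how far this separation can be lowered.

We plant a projective geometry over $\mathbb F_3$ that low-degree polynomials cannot find, although its squared separation has order $p\min\{n/s,\sqrt{pnk}\}$. This holds when $k\ge5$ and the minimum is large, at most $pn$, and $o(\sqrt n)$. For $pn\ge\log^2n$, a polynomial-time algorithm matches the bound up to a constant factor and an additive $O(p\log n)$. In particular, it needs no lower bound on the part sizes.

For parts of arbitrary size we also find the leading constant. Let $k$ be fixed, $p\to0$ and $pn\ge\log^6n$. Squared separation $\gamma p^{3/2}\sqrt n$ suffices in polynomial time if $\gamma>\sqrt{4k/27}+1$. For infinitely many $k$, low-degree polynomials fail if $\gamma<\sqrt{4(k-3)/27}$.

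## 1 Introduction

Planted bisections, colorings and cliques were first studied one at a time. McSherry [18] brought them under a single theorem, which allows any pattern of edge densities provided that the expected neighborhoods of different parts are far apart. The required distance depends on the number of nodes, the edge variance, the number of parts, and the size of the smallest part.

Vu [22] removed a factor of $k$ from this requirement, at the price of an additive term that is significant in sparse graphs. Both theorems contain the ratio $n/s$. In a graph of degree about $d$, neither can be applied once some part has fewer than $n/d$ nodes.

Planted clique suggests that this ratio is unavoidable. We show that in sparse graphs it is the right quantity only until it reaches $\sqrt{dk}$. Beyond that point, allowing smaller parts costs at most a constant factor.

### 1.1 Graph Partition Model

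An instance consists of a labeling $\psi$ of $n$ nodes and a symmetric matrix $P$ indexed by labels. Put $G_{uv}=P_{\psi(u)\psi(v)}$. The adjacency matrix $\widehat G$ contains each edge $uv$, $u\ne v$, independently with probability $G_{uv}$. The task is to recover the partition exactly.

Throughout, all $P_{ij}\le p\le1/2$ and $d=pn$. Thus $p$ plays the role of the variance bound $\sigma^2$ of [18]. Let $\mathcal I(k,s,p,D)$ be the set of instances with at most $k$ parts, each of size at least $s$, whose columns satisfy

$$|G_u-G_v|^2\ \ge\ \Delta^2:=pD\qquad\text{whenever }\psi(u)\ne\psi(v).$$

We assume $D\le d$, which is forced if there are two or more parts. Algorithms are given $k,s,p,D$. In this notation McSherry requires $D\ge Ck(n/s+\log n)$ and $d\gg\log^6n$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

Our main lower bound uses the polynomial estimation model of Schramm and Wein [20].

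**Hardness.** The class $\mathcal I(k,s,p,D)$ is *hard for degree $L$* if there are a matrix $P$ and a distribution of i.i.d. labels with two properties:

- W.h.p. the instance lies in the class and more than half of the nodes have label $0$.
- Polynomials of degree at most $L$ in the entries of $\widehat G$ have correlation coefficient $o(1)$, uniformly, with $x=\mathbf 1[\psi(1)\ne0]$.

Such polynomials cannot even guess whether a node lies in the largest part. Hardness for degree $L\gg\log n$ is a standard form of evidence against polynomial-time algorithms. It is not a proof, and the heuristic has exceptions [9].

### 1.2 Our Approach

An informal calculation explains the answer. Hide $m$ nodes, divided into $k$ parts, in a background of density $\beta p$. Two constraints compete.

- **The parts must stay below the noise.** The signal has rank about $k$, and its eigenvalues are visible once they exceed $\sqrt{\beta d}$. Hence $m\Delta^2\le k\beta d$.
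- **The probabilities must lie in $[0,p]$.** Numbers in this interval with mean $\beta p$ have variance at most $\beta(1-\beta)p^2$. Hence $\Delta^2\le\beta(1-\beta)p^2m$.

Together these give $D^2\le\beta^2(1-\beta)dk\le\frac4{27}dk$. Equality calls for a zero-one pattern of density $2/3$ with a flat spectrum, and non-orthogonality over $\mathbb F_3$ is such a pattern.

The lower bound shows that this pattern really is hidden. The sharp algorithm shows that no other arrangement, including one with several backgrounds of different densities, does asymptotically better.

### 1.3 Results

We begin with two consequences for parts of arbitrary size. In the first, different columns differ by $\epsilon p$ in root mean square.

**Corollary 1** *There are constants $c,C>0$ such that the following holds. If $d\ge\max\{Ck/\epsilon^4,\log^2n\}$, instances of $\mathcal I(k,1,p,\epsilon^2d)$ can be recovered w.h.p. in polynomial time. If $d\le ck/\epsilon^4$, $k\ge5$, $\epsilon\le c$ and $2\le\epsilon^2d\le n^{0.49}$, the class is hard for degree $n^{\Omega(1)}$.*

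**Corollary 2** *Let $\log^6n\le d\le n^{0.99}$ and fix a small $\epsilon>0$. For every sufficiently large fixed $k$, the separation $D=(2/\sqrt{27}+\epsilon)\sqrt{dk}$ suffices for recovery in polynomial time. For every sufficiently large fixed $k$ of the form $(9^j+1)/2$, the separation $D=(2/\sqrt{27}-\epsilon)\sqrt{dk}$ is hard for degree $n^{\Omega(1)}$.*

Both follow by substitution into the next three theorems.

**Theorem 3 (Lower bound)** *Let $k\ge5$ and $2\le D=o(\sqrt n)$. The class $\mathcal I(k,s,p,D)$ is hard for degree $(n/D^2)^{1/10}$ in each of these cases:*

*(a) $D\le\frac1{2000}\min\{n/s,\ \sqrt{dk},\ d\}$;*

*(b) $k=(9^j+1)/2$ is fixed, $s=1$, $p\to0$, $d\to\infty$, and $D=\gamma\sqrt d$ for a constant $\gamma<\sqrt{4(k-3)/27}$.*

**Theorem 4 (Matching order)** *There is a constant $C$ such that, for $d\ge\log^2n$, instances of $\mathcal I(k,s,p,D)$ can be recovered w.h.p. in polynomial time under any one of these conditions:*

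*(i) $D\ge C\sqrt{dk}$;*

*(ii) $D\ge C(n/s+\log n)$;*

*(iii) $s\ge2$ and $D\ge C\sqrt{n\log n}$.*

**Theorem 5 (Matching constant)** *Fix $k$ and $\gamma>\sqrt{4k/27}+1$. If $p\to0$ and $d\ge\log^6n$, instances of $\mathcal I(k,1,p,\gamma\sqrt d)$ can be recovered w.h.p. in polynomial time.*

In Theorems 3(a) and 4, $k$ may grow with $n$. For $k\ge5$ and $d\ge\log^2 n$ they agree up to a constant factor whenever

$$D^*=\min\{n/s,\ \sqrt{dk}\}$$

lies between $\log n$ and $d$ and is $o(\sqrt n)$.

Section 4.2 of [18] suggests allowing a deterministic error of small norm. In such a model the lower bound applies to all algorithms. Call a symmetric matrix $R$ an *admissible error* if $\|R\|\le\sqrt d$, the entries of $G+R$ lie in $[0,p]$, and every column of $R$ sums to zero on every part. Edges are then drawn with probabilities $G+R$, and $R$ is unknown.

**Theorem 6** *In the presence of an admissible error, Theorem 4(i) remains true. If $k\ge5$ and $2\le D\le\frac1{2000}\min\{n/s,\sqrt{dk},d\}$, then every algorithm, whatever its running time, fails with probability at least $1/2$ on some instance of $\mathcal I(k,s,p,D)$ with an admissible error.*

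### 1.4 Additional Related Work

The closest general algorithm is Vu's [22]. It needs $\Delta^2\ge C(pn/s+\log n)$, or an alternative condition involving the least nonzero singular value of $G$. Theorem 4(ii) is a modest sharpening of this. A logarithmic term in $D$ is needed already for bisection [2]. Theorem 4(iii) uses the known neighborhood comparison of Zhang, Levina and Zhu [23] (see also [1]), and is included to complete the picture.

Small parts have been treated when they are dense clusters [4, 13, 14]. General patterns with parts of linear size were treated by Abbe and Sandon [3], who classify nodes by their degrees into estimated parts, as we do. We know of no earlier guarantee like Theorem 4(i) or Theorem 5 for general patterns and arbitrary sizes.

The closest lower bounds are those of Schramm and Wein [20] and Sohn and Wein [21]. Their planted dense subgraph instances have two parts and correspond to $D$ of order $\min\{n/s,\sqrt d\}$. Low-degree bounds for block models appear in [10, 17, 21], and reductions for unbalanced two-part models in [8]. The new features of Theorem 3 are the factor $\sqrt k$ and its constant. Its proof uses the cumulants of [20], the dual viewpoint of [21], and an inequality of Mingo and Speicher [19].

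### 1.5 Paper Outline

Section 2 lists the facts we cite. Section 3 constructs the hard instances, and Section 4 gives the algorithms. Section 5 treats deterministic errors and shows that projecting onto the leading singular vectors can destroy the separation that our algorithms use.

## 2 Linear Algebra

We write $|y|$ for Euclidean length, and $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms. The column of $M$ at $u$ is $M_u$. Superscripts denote restriction to sets of coordinates, and $\circ$ is the entrywise product. The letter $c$ denotes absolute constants.

### 2.1 Deterministic Bounds

**Fact 7** ([18], Lemma 9 and the proof of Theorem 12) *If $A$ has rank at most $k$ and $Q$ projects onto the first $k$ left singular vectors of $\widehat A$, then*
$$\|Q\widehat A-A\|_F^2\le8k\|\widehat A-A\|^2,\qquad\|(I-Q)A\|\le2\|\widehat A-A\|.$$

**Fact 8** ([19], Theorem 6) *Let $H$ be a symmetric $h\times h$ matrix and $\alpha$ a connected bridgeless graph with $e$ edges. Summing over all labelings $a$ of its nodes by $1,\dots,h$,*
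$$\Big|\sum_a\prod_{uv\in\alpha}H_{a_ua_v}\Big|\le h\|H\|^e.$$

### 2.2 Random Matrices

**Fact 9** ([16], Theorem 5.2) *If edges are independent with probabilities at most $p$ and $d\ge\log n$, then $\|\widehat G-\mathbb E\widehat G\|\le c\sqrt d$ w.h.p.*

**Fact 10** *Let $\xi$ have independent centered entries, bounded by $1$ and of variance at most $p$. Let $\Pi$ project onto the indicators of $K$ disjoint sets, each of size at least $t$. With probability at least $1-n^{-4}$,*
$$|\Pi\xi|\le c\big(\sqrt{pK}+\sqrt{p\log n}+\log n/\sqrt t\big).$$

This is Talagrand's inequality in the form of [15, Theorem 1.1]. Indeed, $|\Pi\xi|$ is a supremum of linear forms with variance at most $p$ and coefficients at most $t^{-1/2}$, and its mean is at most $\sqrt{pK}$.

**Fact 11** *The following hold w.h.p. for centered Gaussian matrices of dimensions at most $n$.*

*(i) [5] A symmetric matrix with independent entries, whose variances are at most $v$ and sum to at most $S$ in each row, has norm at most $c(\sqrt S+\sqrt{v\log n})$.*

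*(ii) [11] An $a\times b$ matrix with i.i.d. entries of variance $v$ has norm at most $\sqrt v(\sqrt a+\sqrt b+\log n)$.*

*(iii) [6] Let $\Gamma_0$ be a GOE matrix of dimension $(1-o(1))n$ and off-diagonal variance $p$. Then $\|\Gamma_0\|=(2+o(1))\sqrt d$. If $M$ is deterministic, symmetric and of bounded rank, with $\|M\|/\sqrt d\to\theta>1$, then $\|M+\Gamma_0\|=(\theta+1/\theta+o(1))\sqrt d$.*

**Fact 12** (a case of the spectrum universality theorem of [7]) *Let $N$ be symmetric of dimension at most $n$, with independent centered entries of size $O(1)$ and variance $O(p)$. Let $\Gamma$ be Gaussian with the same variances. For a deterministic symmetric $M$ and projection $Q$, w.h.p.*
$$\big|\,\|M+QNQ\|-\|M+Q\Gamma Q\|\,\big|=O(d^{1/3}\log^{2/3}n+\log n).$$

The right side is $o(\sqrt d)$ when $d\ge\log^6n$.

## 3 A Hard Planted Partition

### 3.1 The Geometry

Give $\mathbb F_3^{2j}$ a nondegenerate alternating form. It has $h=(9^j-1)/2$ one-dimensional subspaces, which we call points. Let $N_{ab}=1$ if the points $a,b$ are not orthogonal, and $N_{ab}=0$ otherwise.

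Each row of $N$ has $3^{2j-1}=\beta h$ ones, where $\beta=(2h+1)/3h\in(2/3,3/4]$. Two distinct rows share two thirds of their ones. With $J$ the all-ones matrix, $H=N-\beta J$ therefore satisfies

$$H\mathbf 1=0,\qquad H^2=\lambda^2(I-J/h),\qquad\lambda^2=\beta h/3.$$

The symplectic group preserves $H$ and is transitive on points.

Choose parameters $q$ and $\nu\in(0,1)$. Independently, each node receives each point as its label with probability $q$, and otherwise receives label $0$. Let $\rho=hq$. Set

$$P_{ab}=p(\beta+\nu H_{ab})\ \text{ for points }a,b,\qquad P_{0a}=P_{00}=\beta p.$$

All entries lie in $[(1-\nu)\beta p,\,p]$.

Put $w=\nu p\lambda$. The rows of $H$ have squared length $\lambda^2(1-1/h)$ and pairwise squared distance $2\lambda^2$. So if every point labels at least $t$ nodes,

$$|G_u-G_v|^2\ge tw^2(1-1/h)\qquad\text{whenever }\psi(u)\ne\psi(v).\tag{1}$$

### 3.2 Low-Degree Polynomials

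**Lemma 13** *Let*
$$\theta=\frac{nq^2w^2}{\beta p(1-p)}\Big(1+\frac\rho{1-\nu}\Big),\qquad\tau=(1-\nu)nq^2.$$
*Suppose $\rho\le1/2$, $\theta\le\theta_0<1$ and $2L^9\le\tau$. Then every polynomial of degree at most $L$ has squared correlation at most $C(\theta_0)/\tau$ with $x$.*

**Proof:** *Reduction to cumulants.* For a set $\alpha$ of node pairs, viewed as a graph, write $M^\alpha=\prod_{uv\in\alpha}M_{uv}$. Let $\kappa_\alpha$ be the joint cumulant of $x$ and the variables $G_{uv}$, $uv\in\alpha$. Define

$$U=\sum_{|\alpha|\le L}\kappa_\alpha\prod_{uv\in\alpha}\frac{\widehat G_{uv}-G_{uv}}{G_{uv}(1-G_{uv})}.$$

For $|\alpha'|\le L$, conditioning on $\psi$ gives

$$\mathbb E[U\widehat G^{\alpha'}]=\sum_{\alpha\subseteq\alpha'}\kappa_\alpha\,\mathbb E\,G^{\alpha'\setminus\alpha}=\mathbb E[xG^{\alpha'}]=\mathbb E[x\widehat G^{\alpha'}].$$

The middle equality is the moment-cumulant formula, grouped by the block containing $x$. Thus $\operatorname{Cov}(f,x)=\operatorname{Cov}(f,U)$ for every $f$ of degree at most $L$.

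Since $\operatorname{Var}x\ge\rho^2$, the squared correlation is at most $\operatorname{Var}U/\rho^2$. The products defining $U$ are orthogonal given $\psi$, so

$$\operatorname{Var}U=\sum_{1\le|\alpha|\le L}\kappa_\alpha^2\ \mathbb E\prod_{uv\in\alpha}\frac1{G_{uv}(1-G_{uv})}.\tag{2}$$

A cumulant vanishes if its variables split into two independent families. Hence only connected graphs $\alpha$ containing node $1$ contribute. We may also shift each $G_{uv}$ to $G'_{uv}=G_{uv}-\beta p$.

*Moments.* A connected graph $\alpha$ with $e$ edges and $m$ nodes has

$$\mathbb E\,G'^\alpha=(\nu p)^eq^m\sum_a\prod_{uv\in\alpha}H_{a_ua_v}.$$

Suppose $\alpha$ has a bridge. Fix the labels of its two ends and sum over the other labels on each side. By transitivity neither sum depends on the fixed label, so $H\mathbf 1=0$ makes the moment zero. If $\alpha$ is bridgeless, Fact 8 gives

$$|\mathbb E\,G'^\alpha|\le\rho\,w^eq^{m-1}.\tag{3}$$

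Moments multiply over components. An extra factor $x$ multiplies a moment by $1$ or by $\rho$.

*Cumulants.* Let $\alpha$ be connected, with $e$ edges, $m$ nodes and cycle rank $g=e-m+1$. The cumulant $\kappa_\alpha$ is a signed sum of products of moments. It has one term for each ordered partition of its variables in which the block of $x$ comes first. In a nonzero term the edges of each block form a bridgeless graph. In particular $\alpha$ is bridgeless, $g\ge1$ and $3\le m\le e$.

Take a spanning tree in each component of each block. These trees together connect $\alpha$, so they have at least $m-1$ edges. By (3), each term has absolute value at most $\rho w^eq^{m-1}$.

Next we count the nonzero terms. Cutting $\alpha$ at its nodes of degree at least three leaves at most $3g$ paths or cycles. Each lies in a single block, since no block has a node of degree one. At most $g$ blocks contain edges, since each such block contains a cycle. So there are at most $(g+1)^{3g}\le e^{3g}$ nonzero terms, and

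$$|\kappa_\alpha|\le e^{3g}\rho\,w^eq^{m-1}.$$

*Summation.* By considering a spanning tree, the number of edges of $\alpha$ with both labels nonzero is at most $g$ plus the number of nodes with nonzero label. The expectation in (2) is therefore at most

$$(\beta p(1-p))^{-e}(1-\nu)^{-g}\big(1+\rho/(1-\nu)\big)^e.$$

A connected bridgeless graph can be built from node $1$ by adding $g$ ears. Each ear is specified by its two ends, its length and its new nodes. So there are at most $n^{m-1}e^{3g}$ graphs with given $e$ and $g$. Using $m-1=e-g$,

$$\frac{\operatorname{Var}U}{\rho^2}\le\sum_{e=3}^L\theta^e\sum_{g\ge1}\Big(\frac{e^9}\tau\Big)^g\le\frac2\tau\sum_{e\ge3}e^9\theta_0^e.\qquad\square$$

### 3.3 Choosing the Parameters

**Proof of Theorem 3:** (a) Let $h$ be the least number of the form $(9^j-1)/2$, $j\ge1$, that is at least $360D^2/d$. Consecutive such numbers have ratio at most $10$, so $h\le\max\{4,3600D^2/d\}\le k-1$.

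Set $q=1/(10D)$ and choose $\nu$ so that $w^2=2pD/(nq)$. Since $\lambda^2\ge2h/9$,

$$\nu^2=\frac{20D^2}{d\lambda^2}\le\frac14,\qquad\rho=\frac h{10D}\le\frac15,\qquad\theta\le\frac15\cdot3\cdot\frac75<1.$$

As $nq\gg\sqrt n$, w.h.p. every point labels at least $2nq/3\ge s$ nodes, and more than half of the nodes have label $0$. Then (1) gives squared separation at least $pD$. Finally $\tau\ge n/(200D^2)\gg L^9$, and Lemma 13 applies.

(b) Take $h=k-1$, $q=\sqrt{3/(dh)}$ and a constant $\nu<1$. Then $\rho\to0$, $\theta\to\nu^2$ and $\tau=\Theta(n/D^2)$, so Lemma 13 applies. W.h.p. every point labels $(1+o(1))nq$ nodes. By (1), the squared separation divided by $p$ is at least

$$(1-o(1))\,\nu^2\beta\,(1-1/h)\sqrt{dh/3}\ \ge\ (1-o(1))\,\nu^2\sqrt{4(h-2)d/27}.$$

This exceeds $\gamma\sqrt d$ when $\nu$ is close enough to $1$. $\square$

## 4 Matching Algorithms

### 4.1 Combinatorial Projections

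We first dispose of the common-neighbor test.

**Proof of Theorem 4(iii):** By Bernstein's inequality, w.h.p. every pair $u\ne z$ has $\langle G_u,G_z\rangle+O(p\sqrt{n\log n}+\log n)$ common neighbors. The error is below $\Delta^2/8$, because $\Delta^2\ge Cp\sqrt{n\log n}$ and $\Delta^2\ge D^2/n\ge C^2\log n$.

Put $u,v$ together when their counts differ by less than $\Delta^2/4$ at every other node $z$. Nodes of the same part pass. If $u,v$ lie in different parts, take other nodes $u',v'$ of their respective parts. Then $\langle G_u-G_v,G_{u'}-G_{v'}\rangle\ge\Delta^2$, so the test fails at $u'$ or at $v'$. $\square$

In case (ii), $D\le n$ forces $s\ge2$, and $s\le n^{1/3}$ implies (iii). So we assume $s>n^{1/3}$ there. In both (i) and (ii) we have $D\ge C\log n$ and $k\le D/C$.

The algorithm follows McSherry's plan of projecting onto the indicators of approximate parts. The greedy step resembles that of [12]. Let $C_0$ be a large constant, let $C$ be much larger, and put

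$$r=\Delta/40,\qquad t=C_0n/D.$$

Assign the nodes independently and uniformly to five blocks. Each pair of nodes is then compared as follows.

**Compare**$(u,v)$

1. Take three blocks $X,Y,Z$ containing neither node. In case (i), replace $Y$ by $Z$.
2. Let $Q$ project onto the first $k$ left singular vectors of $\widehat G^{XY}$. Place each $z\in Z$ at the point $Q\widehat G_z^X$.
3. The *core* of an unassigned node of $Z$ is the set of unassigned nodes within distance $2r$ of it. While some core has size at least $t$, choose a node with a largest core, and form a *group* from all unassigned nodes within $4r$ of it.
4. Let $\Pi$ project onto the span of the indicators of the groups.
5. Put $u,v$ together if $|\Pi(\widehat G_u-\widehat G_v)^Z|\le\Delta/8$.

A nonzero difference $f$ of two columns of $G$ has $|f|^2\ge pD$ and entries bounded by $p$. By a Chernoff bound, its restriction to a given block has length at least $\Delta/3$, except with probability $\exp(-D/(60p))$. We assume this for all differences and blocks.

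There are at most $D/C_0$ groups, and they are independent of the edges at $u$. Also $\log n/\sqrt t\le\Delta/\sqrt{C_0}$, since $d\ge\log^2n$. So Fact 10 shows that w.h.p., in all comparisons,

$$|\Pi(\widehat G_u-\mathbb E\widehat G_u)^Z|\le\Delta/40.\tag{4}$$

The triangle inequality now gives the following.

**Observation 14** *All comparisons are correct if $|(I-\Pi)f|\le|f|/4$ for every difference $f$ of two columns of $G$, restricted to $Z$.*

Let $Z_j$ be the set of nodes of part $j$ in $Z$, and $f_j$ the value of $f$ on it. Let $\mu_j$ be the column of $G$ for part $j$, restricted to $X$. Call $z\in Z_j$ *good* if it is placed within $r$ of $\mu_j$, and *bad* otherwise.

Good nodes of different parts are more than $11r$ apart, while a group has diameter at most $8r$. So each group contains good nodes of at most one part. At the end, each part has fewer than $t$ unassigned good nodes, since these lie in one another's cores.

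**Lemma 15** *In case (i), w.h.p. there are disjoint sets $T_j$, each a group or empty, such that $\mathcal L=\bigcup_j(Z_j\setminus T_j)$ satisfies $p^2|\mathcal L|=O(C_0\Delta^2/C^2)$.*

**Proof:** By Facts 7 and 9, the number of bad nodes is $O(kd/r^2)=O(kn/D)$.

If the chosen core of a group contains a good node of part $j$, that group takes all remaining good nodes of the part. Call it $T_j$, and let $T_j$ be empty if there is no such group.

Any other group has an entirely bad core. Its good nodes lie in one another's cores, and the chosen core was a largest one. So it contains at least as many bad nodes as good ones.

Hence $|\mathcal L|$ is at most $kt$ plus twice the number of bad nodes, which is $O(C_0kn/D)$. Now use $D^2\ge C^2dk$. $\square$

**Proof of Theorem 4(i):** The vector $\sum_jf_j\mathbf 1_{T_j}$ lies in the range of $\Pi$. It differs from $f$ only on $\mathcal L$, and there by at most $2p$. Apply Lemma 15 and Observation 14. $\square$

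**Proof of Theorem 4(ii):** W.h.p. every block contains at least a sixth of every part. The column $\mu_j$ then occurs at least $s/6$ times in $G^{XY}$. Facts 7 and 9 give $|(I-Q)\mu_j|=O(\sqrt{d/s})\le r/2$.

Condition on the blocks and on $Q$. The vectors $\xi_z=(\widehat G_z-G_z)^X$, $z\in Z$, are independent. A bad node has $|Q\xi_z|>r/2$. As in [22], Markov's inequality bounds this probability by $4pk/r^2=O(1/C)$.

Say that $z\notin Z_j$ *intrudes* on part $j$ if it is placed within $9r$ of $\mu_j$. Then $Q\xi_z$ has a component of at least $r$ in the fixed direction of $\mu_j-\mu_{\psi(z)}$. This has probability at most $p/r^2=O(1/D)$. The expected number of intruders is thus $O(n/D)=O(s/C)$.

Let $U_j$ be the union of the groups containing good nodes of part $j$. These sets are disjoint. Nodes of $U_j\setminus Z_j$ are intruders, and all but at most $t\le C_0s/C$ nodes of $Z_j\setminus U_j$ are bad. Since $s>n^{1/3}$, Chernoff bounds give $|U_j\triangle Z_j|\le|Z_j|/100$ for all $j$ w.h.p. Finally,

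$$f-\sum_jf_j\mathbf 1_{U_j}=\sum_jf_j\mathbf 1_{Z_j\setminus U_j}-\sum_jf_j\mathbf 1_{U_j\setminus Z_j}.$$

Each sum on the right has disjointly supported terms, and so has length at most $|f|/10$. Observation 14 applies. $\square$

### 4.2 The Leading Constant

We turn to Theorem 5. In this subsection implicit constants may depend on $k$ and $\gamma$, and $\Delta^2=\gamma p\sqrt d$.

Add each missing edge independently with probability a small constant times $p$. After slightly adjusting $p$ and $\gamma$, we may assume that $\eta p\le P_{ij}\le p$ for a constant $\eta>0$. Let $\delta$ be the reciprocal of a large integer. A *weight* is a multiple of $\delta$ of absolute value at most $2/\sqrt\eta$. Put

$$r=\sqrt p\,\log^{4/3}n,\qquad b=\sqrt p\,\log^{1/6}n,\qquad\varepsilon=1/\log\log n.$$

Since $d\ge\log^6n$, we have $r/\varepsilon=o(\Delta)$.

To *split* a set of nodes by a vector $y$, sort them by $\langle y,\widehat G_u\rangle$ and cut at every gap larger than $2r$. The algorithm maintains a partition of the nodes into *cells*. It uses eigenvectors to divide a small reserved set, and degrees into that set to divide the cells.

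**Refine**$(\widehat G)$

1. Put each node in $Y$ with probability $\varepsilon$, and otherwise in $X$. Start with one cell.
2. Let $\Pi$ project $\mathbb R^X$ onto the indicators of the sets $A\cap X$, for cells $A$, and let $Q=I-\Pi$. Call the sets $A\cap Y$ *pieces*.
3. For every symmetric array $\omega$ of weights indexed by pairs of cells, viewed as a block-constant matrix:
   - Find a unit eigenvector $\phi$ of $\widehat W_\omega=Q(\omega\circ\widehat G^{XX})Q$ whose eigenvalue has largest absolute value.
   - Obtain $\phi'$ by zeroing the entries of $\phi$ that exceed $b$ in absolute value.
   - For every cell $B$, split every piece by $y_B=Q(\phi'\circ\mathbf 1_B)$.
4. Split every cell by $\mathbf 1_T/\sqrt{|T|}$, for every piece $T$ with $|T|\ge1/p$.
5. If a cell was divided and there are at most $k$ cells, return to step 2. Otherwise output the cells.

There are boundedly many rounds and arrays, so the running time is polynomial.

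By the inequalities of Markov and Chebyshev, the following hold w.h.p. First, $|X|=(1-o(1))n$ and $X$ contains at least half of each part. Second, every difference $f$ of two columns of $G$ and every union $U$ of parts satisfy

$$|f^X|\ge(1-o(1))|f|,\qquad\Big|\sum_{U\cap Y}f-\varepsilon\sum_Uf\Big|\le p\sqrt{|U|}.\tag{5}$$

Fix such a choice of $Y$.

Each splitting vector has length at most $1$ and entries at most $2b$ in absolute value. For a fixed such vector, Bernstein's inequality gives $|\langle y,\widehat G_u-G_u\rangle|\le r$ except with probability $n^{-\omega(1)}$.

Only boundedly many partitions consist of unions of parts. For each of them, the vectors in step 3 depend only on edges inside $X$, and are applied to nodes of $Y$. The vectors in step 4 come from the boundedly many sets $U\cap Y$. By a union bound, w.h.p. all these estimates hold together. Then no split separates two nodes of the same part, and nodes left together satisfy

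$$|\langle y,G_u-G_v\rangle|\le4kr.\tag{6}$$

It remains to show that a round divides some cell w.h.p., if it starts from a fixed partition into unions of parts other than the planted one. Suppose instead that, along a subsequence, it divides no cell with probability bounded away from zero.

We work at an outcome where this happens and the boundedly many high-probability events that we invoke all hold. The objects $m,W,\overline G,K$ below do not depend on the edges, so conclusions about them hold unconditionally.

In each cell, call a part with the most nodes in $X$ the *main* part. Let $u^*$ be a node of $X$ in the main part of the cell of $u$. Nodes of $X$ outside main parts are *minor*, and there are $m\ge1$ of them. Let $F$ have columns $F_u=G_u-G_{u^*}$.

From now on all cells, vectors and matrices are restricted to $X$, except in sums over pieces. Put

$$E=\widehat G-G,\qquad W=QGQ=QFQ,\qquad\Lambda=\max\{\|W\|,\sqrt d\}.$$

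Since $Q$ is block diagonal, $\widehat W_\omega=\omega\circ W+Q(\omega\circ E)Q$.

**Lemma 16** *For every array of weights, $\|\widehat W_\omega\|\le\|\omega\circ E\|+o(\sqrt d)$. Moreover $\|W\|_F^2=O(d)$ and $m=\Theta(\sqrt d/p)$.*

**Proof:** For each final piece $T$, let $U$ be the union of the parts that meet it. Treat a part that misses $Y$ as a set $U$ of its own, with $T$ empty. Let $\Pi'$ project onto the indicators of the sets $U\cap X$. These sets refine the cells.

We have $|\sum_TF_u|=O(r\sqrt{|T|})$. This follows from (6) if $|T|\ge1/p$, and from the bound $p$ on the entries otherwise. By (5), $|\sum_{U\cap X}F_u|=O(r\sqrt{|U|}/\varepsilon)$. Thus

$$|\Pi F_u|\le|\Pi'F_u|=O(r/\varepsilon)=o(\Delta).\tag{7}$$

For minor $u$ it follows that

$$|W_u-W_{u^*}|=|QF_u|\ge(1-o(1))\Delta.\tag{8}$$

A main part holds at least a $1/k$ fraction of its cell. So a cell $A$ with $m_A$ minor nodes satisfies

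$$m_A\Delta^2=O\Big(\sum_{u\in A}|W_u|^2\Big).\tag{9}$$

As $W$ has rank at most $k$, we get $\Delta\sqrt m=O(\Lambda)$.

Now consider $g=(\omega\circ W)\phi'$, which is constant on parts. On a cell $A$, the entry $g_u$ equals $\sum_B\omega_{AB}\langle y_B,G_u\rangle$ up to an additive constant. By (6), $g$ varies by $O(r)$ on each set $U$. Each $U$ contains at most one main part, so $|(I-\Pi')g|=O(r\sqrt m)$.

Also $\Pi'(\omega\circ W)=\omega\circ(Q\Pi'FQ)$, and $F$ has $m$ nonzero columns. So (7) gives $|\Pi'g|=o(\Delta\sqrt m)$. Hence $|g|=o(\Lambda)$.

The vector $\phi-\phi'$ has $\ell_1$ norm at most $1/b$, and the columns of $\omega\circ W$ have length $O(p\sqrt n)$. Its image therefore has length $O(p\sqrt n/b)=o(\sqrt d)$. We conclude that

$$\|\widehat W_\omega\|=|\widehat W_\omega\phi|\le\|\omega\circ E\|+o(\Lambda).$$

Taking all weights equal to $1$ gives $\|W\|\le2\|E\|+o(\Lambda)$. By Fact 9, $\Lambda=O(\sqrt d)$, and so $m=O(d/\Delta^2)=O(\sqrt d/p)$.

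Finally, $F_u$ is constant on main parts and bounded by $p$, so $|QF_u|^2\le4p^2m$. With (8), this gives the lower bound on $m$. $\square$

Define $\overline G_{uv}=G_{u^*v^*}=\beta_{AB}p$ for $u\in A$ and $v\in B$, so that $\eta\le\beta_{AB}\le1$. For every $u$,

$$\sum_v|G_{uv}-\overline G_{uv}|=O(pm+r\sqrt n/\varepsilon)=o(d/\log n).\tag{10}$$

Indeed, minor nodes $v$ contribute at most $pm$. On the main part of a cell $B$ the difference is a constant entry of $F_u$. That part contributes at most $|\sum_BF_u|+pm$, and (7) applies.

Call a cell *small* if it has at most $n/\log n$ nodes, and *large* otherwise. Call $\omega$ *whitening* if each $|\omega_{AB}|$ is the least multiple of $\delta$ that is at least $\beta_{AB}^{-1/2}$. Its signs may be any symmetric pattern.

**Lemma 17** *If $A$ is small, then $\|W^{AB}\|=o(\sqrt d)$ for every cell $B$. If $\omega$ is whitening, then $\|\omega\circ W\|\le(\vartheta+o(1))\sqrt d$, where $\vartheta=1+c\sqrt\delta$.*

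**Proof:** Let $\Gamma$ be symmetric Gaussian with variances $\overline G_{uv}$. The diagonal of $E$ is negligible, so Fact 12 lets us replace $E$ by a Gaussian matrix with the same variances.

Build that matrix and $\Gamma$ from the same standard normals. By (10), $p\to0$, and the inequality $(\sqrt a-\sqrt{a'})^2\le|a-a'|$, the variances of their difference sum to $o(d)$ in each row. Fact 11(i) and Lemma 16 now give

$$\|\omega\circ W+Q(\omega\circ\Gamma)Q\|\le\|\omega\circ\Gamma\|+o(\sqrt d).\tag{11}$$

Let $A$ be small, and let $\omega$ be the indicator of the blocks $AB$ and $BA$. If $B=A$, then $\|\omega\circ\Gamma\|=o(\sqrt d)$ and the claim follows.

Otherwise Fact 11(ii) bounds the right side of (11) by $\sqrt{\beta_{AB}p|B|}+o(\sqrt d)$. Assume $W^{AB}\ne0$ and let $y$ be its first left singular vector, so that $Qy=y$. The entries of $y^T\Gamma^{AB}$ are i.i.d. with variance $\beta_{AB}p$. Hence w.h.p.

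$$|y^T(W+Q\Gamma Q)^{AB}|^2=\|W^{AB}\|^2+\beta_{AB}p|B|+o(d).$$

Comparing the two estimates proves the first claim.

If $\omega$ is whitening, then $1\le|\omega_{AB}|\sqrt{\beta_{AB}}\le1+\delta$. By Fact 11(i), $\omega\circ\Gamma$ is within $(c\delta+o(1))\sqrt d$ in norm of a GOE matrix of variance $p$. The compression of a GOE matrix to the range of $Q$ is again GOE.

By (11) and Fact 11(iii), any limit point $\theta>1$ of $\|\omega\circ W\|/\sqrt d$ satisfies $\theta+1/\theta\le2+2c\delta$. This proves the second claim. $\square$

We can now make the calculation of Section 1.2 rigorous.

**Proof of Theorem 5:** Let $\mathcal M$ be the set of minor nodes in large cells. Let $K$ equal $G-\overline G$ on $\mathcal M\times\mathcal M$ and zero elsewhere. We first show that

$$\|W-K\|_F^2=o(d),\qquad\|K\|_F^2\ge(1-o(1))\,m\Delta^2.\tag{12}$$

Note that $m\Delta^2=\Theta(d)$. By Lemma 17, the columns of $W$ in small cells have total squared length $o(d)$. So (9) gives $|\mathcal M|=(1-o(1))m$.

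In a large cell the main part has some size $a\ge n/(k\log n)\gg m$. The columns of $W$ in the cell sum to zero, so Cauchy–Schwarz gives

$$a|W_{u^*}|^2\le(m/a)\|W\|_F^2=o(d).$$

Thus all but $o(d)$ of $\|W\|_F^2$ lies in the columns of $\mathcal M$, and by symmetry in $\mathcal M\times\mathcal M$. Also $|W_{u^*}|=o(\Delta)$, so (8) gives $\|W\|_F^2\ge(1-o(1))m\Delta^2$.

On $\mathcal M\times\mathcal M$, the entries of $W=Q(G-\overline G)Q$ differ from those of $K$ by three averages of $G-\overline G$ over large cells. By (10) these averages are $o(p)$. Since $m^2p^2=O(d)$, this proves (12).

For large cells $A,B$, let $S_{AB}$ and $e_{AB}$ be the sum and the sum of squares of the entries of $K^{AB}$. Take the whitening array whose signs are those of the $S_{AB}$. The matrix $\omega\circ W$ has rank at most $k$, so Lemma 17 and (12) give

$$\sum_{A,B}\frac{e_{AB}}{\beta_{AB}}\le\|\omega\circ K\|_F^2\le(\vartheta^2+o(1))\,kd,$$

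$$\sum_{A,B}|S_{AB}|\le\mathbf 1_{\mathcal M}^T(\omega\circ K)\mathbf 1_{\mathcal M}\le(\vartheta+o(1))\,m\sqrt d.$$

For $\xi\in[0,1]$ we have $(\xi-\beta)^2\le\beta(1-\beta)+(1-2\beta)(\xi-\beta)$. Summing over a block, with $\beta=\beta_{AB}$, gives

$$e_{AB}-p|S_{AB}|\le\beta(1-\beta)p^2m_Am_B.$$

The left side is also at most $e_{AB}$, so it is at most the geometric mean of the two bounds. As $\beta^2(1-\beta)\le4/27$,

$$e_{AB}\le\sqrt{4/27}\;p\sqrt{m_Am_B}\,\sqrt{e_{AB}/\beta_{AB}}+p|S_{AB}|.$$

Sum over $A,B$ and apply Cauchy–Schwarz:

$$(1-o(1))\,\gamma\,pm\sqrt d\ \le\ \|K\|_F^2\ \le\ (\vartheta+o(1))\big(\sqrt{4k/27}+1\big)\,pm\sqrt d.$$

For small $\delta$ this contradicts the choice of $\gamma$. So w.h.p. **Refine** stops only at the planted partition. $\square$

## 5 Observations and Extensions

### 5.1 Deterministic Errors

**Proof of Theorem 6:** For the lower bound, take $h,q,\nu$ from the proof of Theorem 3(a), and let $t=\lfloor nq\rfloor\ge2nq/3$. In a background of density $\beta p$, plant two disjoint copies of the geometry, with exactly $t$ nodes per point. There is room because $\rho\le1/5$.

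Either copy can be declared the planted one, with the other placed in part $0$. The separation follows from (1). The other copy is an admissible error, since $H\mathbf 1=0$ and its norm is $tw\le\sqrt{d/5}$. Two different partitions thus produce the same random graph, and any algorithm fails on one of them with probability at least $1/2$.

For the upper bound, run **Compare**. We still have $\|\widehat G-G\|=O(\sqrt d)$, so Lemma 15 and (4) hold. It suffices to show $|\Pi y|\le\Delta/40$ for $y=R_u^Z$, since the total error per node is then below $\Delta/16$. Write $y=\bar y+y'$, where $\bar y$ is constant and $y'$ sums to zero on each $Z_j$.

Given their sizes, the sets $Z_j$ are independent uniform samples from parts on which $R_u$ has mean zero. By Hoeffding's bound for sampling without replacement, each $|Z_j|^{-1/2}\sum_{Z_j}y$ is subgaussian with variance parameter $p^2$. Hence $\mathbb E\exp(|\bar y|^2/4p^2)\le2^{k/2}$. So w.h.p., for all $u$ and all blocks,

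$$|\bar y|^2\le4p^2(k+4\log n)=O(\Delta^2/C).$$

The entries of $y'$ are at most $2p$ in absolute value, so $|\Pi y'|^2\le2p\sum_T|\sum_Ty'|$, where $T$ ranges over the groups. The inner sum is at most $2p|T_j\triangle Z_j|$ for $T=T_j$, and at most $2p|T|$ for any other group. These cardinalities total at most $2|\mathcal L|$. Thus $|\Pi y'|^2\le8p^2|\mathcal L|$, and Lemma 15 finishes the proof. $\square$

### 5.2 Singular Vectors Alone

McSherry asked whether his combinatorial projection could be replaced by a projection onto singular vectors. In the range opened by Theorem 4(i), the latter need not preserve the data, even at the largest possible order of separation.

**Claim 18** *Let $p\to0$ and $d\ge\log^2n$. There are a constant $c>0$ and an instance with four parts and $D=\Theta(d)$ for which the following holds w.h.p. For every $j\le cn$, projecting onto the first $j$ singular vectors of $\widehat G$ brings two distinct columns of $G$ within distance $O(\Delta/\sqrt d)$.*

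**Proof:** One part holds about half of the nodes, has internal density $p$, and has no other edges. The rest consists of two equal parts and a single node, with probabilities

$$\eta p\begin{pmatrix}1&2&2\\2&4&3/2\\2&3/2&1\end{pmatrix}$$

for a small constant $\eta$. Let $z$ take the values $1,2,0$ on these three parts. The difference $f$ between the third and first columns is orthogonal to $z$.

By Fact 9, the adjacency matrix on these three parts is $\eta pzz^T$ plus a matrix of norm $O(\sqrt{\eta d})$. Its first eigenvector $\phi$ is therefore within $O(1/\sqrt{\eta d})$ of $\pm z/|z|$. Its other singular values are $O(\sqrt{\eta d})$.

On the remaining part, the squared singular values sum to $(1+o(1))dn/4$. The first is $O(d^2)=o(dn)$ and the others are $O(d)$. So $\Omega(n)$ of them exceed $d/4$.

For small $\eta$, the first $cn$ singular vectors therefore lie in the span of $\phi$ and the coordinates of this part. The projection of $f$ has length at most $|\langle\phi,f\rangle|=O(|f|/\sqrt d)$. $\square$

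This example lies outside the hypotheses of [18], so it does not settle the inequality conjectured there.

### 5.3 Future Directions

Several gaps remain.

- The theorem of [18] also permits probabilities near $1$, whose variance is small. Our lower bounds apply to that larger class, but our algorithms assume all probabilities are at most $p$.
- The constant $2/\sqrt{27}$ is proved optimal only as $k\to\infty$ along the sequence $(9^j+1)/2$. We do not know the exact constant for any fixed $k$.
- When $s\ge2$ and both $D^*$ and $d$ exceed $\sqrt n$, Theorems 3 and 4(iii) leave a gap of roughly $\sqrt{\log n}$.
- Without deterministic errors, our lower bound concerns polynomials only. A reduction from planted clique that retains the factor $\sqrt k$ would be a natural strengthening.
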